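\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Percentiles and the optimality of fair threshold rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rules for pretrial detention are often asked to meet a formal standard of
fairness. Corbett-Davies, Pierson, Feller, Goel, and Huq showed that under
statistical parity, conditional statistical parity, or predictive equality,
the best rule is unique and compares risk with group-specific thresholds.
Here we give one short proof for all three constraints. Replace each
defendant's risk by its percentile in a suitable comparison group. Every rule
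based on percentiles is fair, and every other fair rule is beaten by one of
them. The constrained problem is thus an unconstrained problem with less
information, and its solution is a thresholded conditional expectation. The
proof needs no multipliers, duality, concavity, or compactness. It gives
existence and uniqueness for any finite number of groups and for discrete or
continuous legitimate factors, and it weakens the assumption of a positive
density to the absence of atoms.
\end{abstract}

\section{Introduction}

A court that uses a risk assessment tool must turn estimates of risk into
decisions to detain or release. If it weighs only the harm of crime against
the cost of detention, it should hold everyone to one threshold. It may also
be required to equalize detention rates, or false positive rates, across race
groups. Corbett-Davies et al.~\cite[Theorem~3.2]{cd} showed that the best rule
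is then still a threshold rule, unique up to a null set, but that its
thresholds depend on the group.

It is not hard to see why thresholds appear: within a group, one would rather
detain a riskier person than a safer one. Most of the work in existing proofs
goes into finding the best thresholds. One either constructs Lagrange
multipliers that make a candidate rule fair, or studies utility as a function
of the common rate. When parity is required at each value of a continuous
covariate, the solutions must also be fitted together measurably.

Here we show that this work can be skipped. Consider a judge who is told only
a defendant's risk percentile $U$ within his or her group, along with any
factors $L$ deemed legitimate. This judge cannot violate the constraint, and
loses nothing that a fair rule could have used. The best fair rule is
therefore the one this judge would pick with no constraint at all:
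\[
\text{detain if and only if}\quad \Pr(\text{reoffense}\mid L,U)\ \ge\
\text{cost of detention}.
\]
The three notions of fairness differ only in the choice of $L$ and in the
population against which the percentile is computed.

\section{Background}

\subsection{Defining the fairness constraints}

We use the model of~\cite{cd}. A random defendant has visible attributes
$X\in\RR^n$ and an outcome $Y\in\{0,1\}$, where $Y=1$ indicates that release
would be followed by a violent crime. The attributes determine a group
$G=g(X)$, which takes finitely many values, a vector $L=\ell(X)$ of legitimate
factors, and the \emph{risk} $P=\Pr(Y=1\mid X)$.

\begin{definition}[Decision rule]
A decision rule is a measurable map $d:\RR^n\to[0,1]$ giving the probability
of detention. We abbreviate $d(X)$ to $d$, and identify rules that agree
almost surely.
\end{definition}

There are three constraints to consider.
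\begin{enumerate}
\item \emph{Statistical parity:} $\EE[d\mid G]=\EE[d]$.
\item \emph{Conditional statistical parity:} $\EE[d\mid L,G]=\EE[d\mid L]$.
\item \emph{Predictive equality:} $\EE[d\mid Y=0,G]=\EE[d\mid Y=0]$.
\end{enumerate}
To treat them together, take $L$ to be constant in the first and third, and
call $C=(L,G)$ the defendant's \emph{cell}. Put $w(p)=1$ in the first two and
$w(p)=1-p$ in the third. The \emph{reference population} is the law of $X$
reweighted in proportion to $w(P)$. It consists of all defendants in the first
two cases and, by Bayes' rule, of those with $Y=0$ in the third. Writing
$\EE_*$ for expectation in this population, each constraint says that
\begin{equation}\label{eq:fair}
\EE_*[d\mid C]=\frac{\EE[d\,w(P)\mid C]}{\EE[w(P)\mid C]}
\quad\text{is a function of $L$ alone.}
\end{equation}
We call such rules \emph{fair}. Under our assumptions $w(P)>0$ almost surely,
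so the reweighting does not change which sets are null.

\subsection{Related work}

The original proof~\cite{cd} takes the constraints one at a time. For
predictive equality, it improves a non-threshold rule by altering it below one
cutoff and above another, and tunes the cutoffs by successive continuity
arguments. Uniqueness is argued from strict concavity of utility in the
detention rate.

A second strand of work uses multipliers. Menon and Williamson~\cite{mw} solve
a penalized problem in which the multiplier is given. Zeng et al.~\cite{zeng}
construct multipliers that meet the constraint and then apply the generalized
Neyman--Pearson lemma; their results include predictive equality for two
groups and statistical parity for several. For statistical parity, Gaucher et
al.~\cite{gsc} obtain the threshold form by minimax duality and then optimize
an integral of quantile functions. They find that the best rule thresholds the
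Wasserstein barycenter score of~\cite{chzhen,lg}. For that constraint, our
formula~\eqref{eq:opt} is their rule in different notation.

Several of the ideas we use come from earlier papers. Feldman et
al.~\cite{feldman} achieve statistical parity by passing to within-group
percentiles. Nandy et al.~\cite{nandy} compute percentiles within an outcome
class to achieve the equal opportunity criterion of Hardt et al.~\cite{hardt}.
Comparing a rule with the threshold rule of the same rate is the argument of
Neyman and Pearson~\cite{np}, and was applied to fairness by Liu et
al.~\cite{liu} and Zhang et al.~\cite{zhang}. Proving uniqueness by averaging
two solutions is a standard device in optimal transport.

Two works are closest to our overall plan. Agarwal and Deshpande~\cite{ad}
first characterize the optimal fair classifier, and from it build a fair
representation that loses no accuracy. Feng et al.~\cite{feng} use optimal
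transport to reduce regression under statistical parity to an unconstrained
problem over monotone functions of the percentile, which they solve pointwise.
Our contribution is to make a reduction of this kind directly, for all three
constraints at once, and to obtain the whole theorem from it.

\section{Optimal decision rules}

Detention prevents a crime when $Y=1$, and has a fixed cost $c\in(0,1)$.

\begin{definition}[Immediate utility~\cite{cd}]
The utility of a rule $d$ is $u(d)=\EE[d\,(Y-c)]$.
\end{definition}

Suppose a judge sees only some function $Z$ of the attributes. For any rule
$d$ that depends only on $Z$, conditioning gives
\begin{equation}\label{eq:bayes}
u(d)=\EE\big[d\,(\EE[Y\mid Z]-c)\big],
\end{equation}
so $\ind{\EE[Y\mid Z]\ge c}$ is a best such rule. Taking $Z=X$ shows that
$u(d)=\EE[d\,(P-c)]$ for every rule.

In~\cite{cd}, the distributions in the following theorem are assumed to have
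positive densities on $[0,1]$. We need only that they have no atoms.

\begin{theorem}\label{thm:main}
Suppose the distribution of $P$ has no atoms. In each case below, a rule $d^*$
maximizing $u$ exists and is unique up to a null set.
\begin{enumerate}
\item With no constraint, $d^*=\ind{P\ge c}$.
\item Under statistical parity, and also under predictive equality,
$d^*=\ind{P\ge t_G}$ for some constants $t_g\in[0,1]$, which may differ
between the two constraints.
\item Suppose also that the distribution of $P$ given $L=l$ has no atoms, for
almost every $l$. Under conditional statistical parity,
$d^*=\ind{P\ge t_{G,L}}$ for some $t_{g,l}\in[0,1]$, measurable in $l$.
\end{enumerate}
\end{theorem}

The argument for the constrained cases has three steps. First, percentiles are
distributed identically in every cell, so rules based on them are fair. Next,
any fair rule can be improved by keeping its rate in each cell and detaining
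from the top down, and the result is a rule based on percentiles. Finally,
Eq.~\eqref{eq:bayes} supplies the best such rule. Beyond the basic properties
of conditional distributions, we use one textbook fact: if a random variable
$V$ has a continuous distribution function $F$, then $F(V)$ is uniform on
$[0,1]$.

\begin{proof}
Part~(1) follows from Eq.~\eqref{eq:bayes} with $Z=X$, since $P\ne c$ almost
surely.

For the other parts, note that $P$ has no atoms in almost every cell. Indeed,
its law given $L$ is a finite mixture of its laws given $(L,G)$, and would
inherit an atom from any component of positive weight. Reweighting creates no
atoms. We may therefore take the conditional distribution function
$F_C(t)=\EE_*[\ind{P\le t}\mid C]$ to be continuous in $t$. Given $C$, the
\emph{percentile}
\[
U=F_C(P)
\]
is then uniform on $[0,1]$ in the reference population. A \emph{percentile
rule} is any rule of the form $\phi(L,U)$.

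\smallskip
\emph{Step 1: every percentile rule is fair.} We have
$\EE_*[\phi(L,U)\mid C]=\int_0^1\phi(L,v)\,dv$, which is a function of $L$
alone.

\smallskip
\emph{Step 2: for every fair $d$ there is a percentile rule $d'$ of threshold
form such that $u(d')>u(d)$ or $d'=d$.} Let $A=1-\EE_*[d\mid C]\in[0,1]$, and
set
\[
d'=\ind{U\ge A}=\ind{P\ge T},\qquad\text{where }
T=\min\{t\in[0,1]:F_C(t)\ge A\}.
\]
By fairness $A$ is a function of $L$, so $d'$ is a percentile rule. Its
threshold $T$ is a measurable function of $C$, because $T\le t$ exactly when
$F_C(t)\ge A$, for $t\in[0,1]$. Since $U$ is uniform,
$\EE_*[d'\mid C]=1-A=\EE_*[d\mid C]$; that is, $\EE[(d'-d)\,w(P)\mid C]=0$.
Both choices of $w$ satisfy
\begin{equation}\label{eq:affine}
w(T)\,(P-c)-w(P)\,(T-c)=w(c)\,(P-T).
\end{equation}
Multiply by $d'-d$ and condition on $C$. The second term drops out. Also
$d'-d\ge0$ when $P\ge T$, and $d'-d\le 0$ otherwise, so
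\[
w(T)\;\EE\big[(d'-d)(P-c)\bigm| C\big]
=w(c)\;\EE\big[\,|d'-d|\,|P-T|\bigm| C\big].
\]
In a cell where the right side is zero, $d'=d$ almost surely, since $w(c)>0$
and $P$ has no atom at $T$. In every other cell the gain
$\EE[(d'-d)(P-c)\mid C]$ is positive, since $w(T)\ge0$. Averaging over cells
proves the claim.

\smallskip
\emph{Step 3: the optimum.} By Eq.~\eqref{eq:bayes} with $Z=(L,U)$, a best
percentile rule is
\begin{equation}\label{eq:opt}
d^*=\ind{\EE[Y\mid L,U]\ge c}.
\end{equation}
It is fair by Step~1, and by Step~2 every fair $d$ has
$u(d)\le u(d')\le u(d^*)$. Thus $d^*$ is optimal. Moreover, any optimal $d$
equals its $d'$, and so has the stated threshold form. If $d$ is optimal, then
by linearity $(d+d^*)/2$ is also fair and optimal. It is then a threshold
rule and takes only the values $0$ and $1$, which forces $d=d^*$.
\end{proof}

This proof is simpler than its predecessors in two respects. First, it never
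solves for a rate or a multiplier. Percentile rules are not required to be
monotone in $U$, so they can be optimized pointwise, and the threshold form of
the winner follows afterwards from Step~2. This removes the concavity analysis
of~\cite{cd}, the construction of multipliers in~\cite{zeng}, the duality and
quantile integrals of~\cite{gsc}, and the transport theory of~\cite{feng}.
Second, no constraint needs an argument of its own. Predictive equality enters
only through the weight $w$, and many groups are no harder than two.
Continuous legitimate factors call for no measurable selection of maximizers,
because the conditional expectation in~\eqref{eq:opt} handles all values of
$L$ together.

\section{The cost of fairness}

The proof also identifies what a constraint costs. The score
$S=\EE[Y\mid L,U]=\EE[P\mid L,U]$ does not depend on $c$. By
Eqs.~\eqref{eq:bayes} and~\eqref{eq:opt}, the utility given up is
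\[
\EE[(P-c)^+]-\EE[(S-c)^+].
\]
Integrated over $c\in(0,1)$, this equals
$\frac12\EE[P^2-S^2]=\frac12\EE[(P-S)^2]$: half the variance in risk left
unexplained by $L$ and $U$. For statistical parity, $\EE[(P-S)^2]$ is the
known price of fairness in least-squares regression~\cite{chzhen,lg}.

For example, let $P$ be uniform on $[0,1]$, let the two groups be
$\{P<1/2\}$ and $\{P\ge1/2\}$, and let $c=1/2$. Under statistical parity, $U$
equals $2P$ in the first group and $2P-1$ in the second, so $S=U/2+1/4$. The
optimal thresholds are $1/4$ and $3/4$, and utility falls from $1/8$ to
$1/16$. The false positive rates of this rule are $5/12$ and $1/4$. Predictive
equality therefore requires different thresholds, as the statement
in~\cite{cd} indicates. That clause cannot hold for every distribution: if $P$
is independent of $G$, then $\ind{P\ge c}$ satisfies both constraints and is
optimal under each.

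\section{Discussion}

For a decision maker who maximizes immediate utility, imposing any of the
three constraints has the same effect as withholding everything but $L$ and
$U$. This principle reaches somewhat further. Identity~\eqref{eq:affine} holds
for every affine $w$, so taking $w(p)=p$ proves the same theorem for equal
true positive rates~\cite{hardt}. Under the hypothesis of part~(3), the proof
also covers equality of either error rate conditional on legitimate factors.

The argument has limits. It matches one rate per cell, and so does not cover
equalized odds, which constrains two. It lets rules depend on group
membership, as the theorem does. Finally, the assumption on atoms cannot
simply be dropped: if $P=c$ almost surely, every rule has zero utility and
uniqueness fails.

\end{document}
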